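# Minimax Conditional Coverage of Prediction Intervals for Nonseparable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction Intervals (PI) are often built under the model $Y=G(X,\epsilon)$, with $\epsilon$ independent of $X\in[0,1]^d$. Their standard optimal rates require a smooth conditional distribution, which a smooth $G$ does not supply. We restrict only the bounded functions $x\mapsto G(x,\epsilon)$, leave $\epsilon$ arbitrary, and assume a bounded conditional density. We ask at what fraction of covariate values an equal-tailed PI must miss its nominal tail probabilities by more than $\delta$. All bounds hold up to logarithmic factors.

If these functions lie in a known class with sup-norm entropy exponent $s$, we construct a PI whose root mean square tail error is at most $n^{-\min\{1/(2+s),1/4\}}$. The exponent involves neither $d$ nor the dimension of $\epsilon$, and it cannot be improved in this generality. For Hölder balls of order $\beta\ge1$, with $d\ge2$ and a design density bounded below, we determine the minimax fraction as a function of $\delta$, and hence the minimax rate in every $L^p$. There are three regimes, two of them slower than the rate of point prediction. In that setting, regressing one threshold indicator on $X$ is polynomially suboptimal for estimating its conditional probability whenever $\beta>1$.

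## 1. Introduction

A PI for a response $Y$ should have the right coverage at the covariate value where it is used. Without assumptions, no nontrivial interval can guarantee this in finite samples (Lei and Wasserman, 2014). It therefore matters which assumptions allow accurate conditional coverage, and how accurate it can be.

Wu and Politis (2025) work under the nonseparable model
$$Y=G(X,\epsilon),\qquad \epsilon\text{ independent of }X. \tag{1}$$
Their calibration PI estimates the conditional Cumulative Distribution Function (CDF) $F(y|x)$ on a grid of thresholds and reads the endpoints off the estimates. In its Deep Neural Network (DNN) version, each indicator $\mathbf 1(Y\le y)$ is regressed on $X$ separately. They point out that the smoothness of $G$ and $F$ affects the error, and they choose DNNs in the hope of escaping the curse of dimensionality. This raises a question: *what does structure in $G$ buy for a PI?*

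For point prediction the answer is classical. If every function $G(\cdot,\epsilon)$ lies in a Hölder ball of order $\beta$, so does the conditional mean, which can then be estimated at the rate $n^{-\beta/(2\beta+d)}$ (Stone, 1982).

This argument fails for a PI. The graphs of $G(\cdot,\epsilon)$ for different values of $\epsilon$ may cross, as they do in a linear model with random coefficients. With a bounded conditional density, the CDF and the quantiles are Lipschitz in $x$. But they obey no Hölder bound of higher order, however large $\beta$ is. Theory based on their smoothness thus gives only $n^{-1/(d+2)}$.

This paper shows that much faster rates are possible and, for Hölder balls, finds the optimal ones. Section 2 describes the method. Section 3 states the theory, and Section 4 concludes. Proofs are in Appendix A.

### 1.1 Our Contributions

All results assume (1), a bounded response and a bounded conditional density. The intervals are equal-tailed, and logarithmic factors are suppressed.

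1. Suppose the functions $G(\cdot,\epsilon)$ lie in a known class whose sup-norm entropy at radius $\nu$ is $O(\nu^{-s})$. We construct a PI with root mean square tail error at most $n^{-\min\{1/(2+s),1/4\}}$, and show that the exponent is the best possible over such classes. This covers the composition classes of DNN theory, even when the composition changes with $\epsilon$.

2. For Hölder balls with $\beta\ge1$, $d\ge2$ and a design density bounded below, we determine the minimax fraction of covariate values at which the tail error exceeds $\delta$. One PI attains it simultaneously over $\delta$. With $\sigma=(d-1)/\beta$, the minimax $L^p$ tail error is $n^{-\gamma_p}$, where
$$\gamma_p=\min\left\{\frac{\beta}{2\beta+d},\ \ \frac{d+1-\sigma}{4d-2\sigma},\ \ \frac1{d+1}\Big(1+\frac{d-1-\sigma}{p}\Big)\right\},\qquad 1\le p\le\infty. \tag{2}$$

3. In the same setting with $\beta>1$, every estimator of $F(y|\cdot)$ that sees only the pairs $(X_i,\mathbf 1(Y_i\le y))$ is polynomially slower in $L^2$ than the estimator we construct from the full responses.

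### 1.2 Related Works

Optimal rates for conditional quantiles and coverage are known when smoothness is placed on the conditional law. Chaudhuri (1991) treats Hölder quantile functions, and Shen et al. (2021) treat compositional ones. Schmidt-Hieber and Zamolodtchikov (2024) obtain the minimax rate for a smooth conditional CDF. Conrad et al. (2026) and Ohn (2026) obtain the coverage rate $n^{-\beta/(2\beta+d)}$ for conformal methods under Hölder conditions on the conditional law, the latter with lower bounds. In our model, smoothness conditions of this kind fail beyond order one.

Generative methods fit $G$ itself; see Zhou et al. (2023), Wu and Politis (2024), Chai et al. (2026) and Huang et al. (2026). The last of these, for instance, assumes joint smoothness in $(x,\epsilon)$ and bounds an energy distance at a rate that deteriorates with the dimension of $\epsilon$. We need no regularity in $\epsilon$. Our loss also concerns fixed quantile levels, so errors are not averaged over $y$. Model (1) without monotonicity is studied for identification by Hoderlein and Mammen (2007), and prediction with random coefficients by Beran (1995). To our knowledge, that literature does not contain the rates obtained here.

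Several tools are borrowed:

- Lemma 2.1 is a test-based selection in the manner of Birgé (1983), for a tolerance loss like that of Anthony and Bartlett (2000).
- Lemma 2.3 combines Maurey's sampling argument (Pisier, 1981) with chaining, as in entropy bounds for convex hulls (Carl et al., 1999).
- The merging step of Algorithm 1 is in the spirit of Lepski (1990). Reductions from quantiles to threshold problems appear in Langford et al. (2006).
- The lower bound uses Assouad's (1983) method and superpositions of plane waves (John, 1955). The related Radon transform is standard for random coefficients (Beran et al., 1996).

## 2. Prediction Interval by Regression along Surfaces

We observe $n$ independent copies of $(X,Y)$ from (1). We call the random function $g=G(\cdot,\epsilon)$ a *path*, so that $F(y|x)=\mathbb P(g(x)\le y)$. Fix $L\ge2$, $M\ge1$ and $\alpha\in(0,1)$. We always assume:

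- **A1** The noise $\epsilon$ takes values in an arbitrary measurable space, and $G$ is measurable. Every path is a continuous function from $[0,1]^d$ to $[-L,L]$.
- **A2** For every $x$, the variable $g(x)$ has a density bounded by $M$.

Structure enters through one of two further assumptions:

- **B1** The paths lie in a known class $\mathcal G$. For every $\nu\in(0,1]$, this class contains a sup-norm $\nu$-net with at most $\exp(K\nu^{-s})$ elements, where $K\ge1$ and $s>0$.
- **B2** We have $d\ge2$ and $\beta\ge1$, and $X$ has a density at least $1/M$ on $[0,1]^d$. With $\ell=\lceil\beta\rceil-1$, the partial derivatives of each path up to order $\ell$ are bounded by $L$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

For a PI $[\hat q_{\alpha/2}(x),\hat q_{1-\alpha/2}(x)]$, define the *tail error*
$$e(x)=\max_{\tau\in\{\alpha/2,\,1-\alpha/2\}}\big|F(\hat q_\tau(x)|x)-\tau\big|.$$
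Given the training data and the future covariate $x$, the coverage differs from $1-\alpha$ by at most $2e(x)$.

**Notation.** Put $\Lambda=\log n$ and let $P_X$ be the law of $X$. Constants $c,C$ depend only on $L,M,\alpha$, and on $s$ under B1 or $(\beta,d)$ under B2. Statements hold once $n$ exceeds such a constant. We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and $a\approx b$ if also $b\lesssim a$. A probability is *negligible* if it is at most $n^Ce^{-\Lambda^2}$, and *overwhelming* if its complement is negligible. Under B2 we put $\sigma=(d-1)/\beta$ and
$$\rho_1=n^{-\frac{\beta}{2\beta+d}},\qquad \rho_2=n^{-\frac{d+1-\sigma}{4d-2\sigma}},\qquad \rho_3=n^{-\frac1{d+1}}.$$

The data are split into $T+1$ batches of size $m=\lfloor n/(T+1)\rfloor$, where $T=\lceil\log_2n\rceil$. A *scale* is a number $2^{-j}\in[1/n,1]$. A *surface* is a measurable function $q:[0,1]^d\to[-L,L]$.

### 2.1 Preliminary Analysis

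We first split the threshold indicator by scale. Let $S$ be the CDF with density proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$. It satisfies the standard bound $\|S^{(k)}\|_\infty\le C^{k+1}(k!)^2$. For scales $w$, define
$$\psi_1=S,\qquad \psi_w(u)=S(u/w)-S(u/2w)\ \ (w<1),\qquad F_w(y|x)=\mathbb E\,\psi_w(y-g(x)).$$
Then $|\psi_w|\le1$ and $|\psi_w'|\le C/w$. For $w<1$, $\psi_w$ vanishes outside $[-2w,2w]$. By A2 and telescoping, for all scales $w$ and $\eta$,
$$\mathbb E|\psi_w(y-g(x))|\le4Mw,\qquad \Big|F(y|x)-\sum_{w\ge\eta}F_w(y|x)\Big|\le2M\eta. \tag{3}$$

Every regression below uses the same selection rule. It takes pairs $(X_i,Z_i)_{i\le m}$, a finite set $\mathcal N$ of functions and a tolerance $\eta$. Put $\varsigma_{f,f'}=\operatorname{sign}(f'-f)\,\mathbf 1(|f'-f|>8\eta)$ and
$$\mathcal T(f,f')=\sum_{i=1}^m\Big\{\varsigma_{f,f'}(X_i)\big(Z_i-f(X_i)\big)-4\eta\,|\varsigma_{f,f'}(X_i)|\Big\},\qquad \hat f\in\arg\min_{f\in\mathcal N}\max_{f'\in\mathcal N}\mathcal T(f,f'). \tag{4}$$

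**Lemma 2.1.** *Let the pairs be i.i.d., with $|Z|\le1$ and $\mathbb E(Z^2|X)\le v$, where $v\ge2\max(\eta,\eta^2)$. Suppose $f^*\in\mathcal N$ is within $\eta$ of $\mathbb E(Z|X=\cdot)$ outside a set of negligible $P_X$-measure. Then, with overwhelming probability,*
$$P_X\big(|\hat f-f^*|>8\eta\big)\le\frac{2v(\log|\mathcal N|+\Lambda^2)}{m\eta^2}.$$

Under B2, coarse scales can be estimated uniformly by local fitting.

**Lemma 2.2.** *Under A1, A2 and B2, one batch yields estimators $\hat F_w$ such that, with overwhelming probability, for all scales $w$,*
$$\sup_{x,\ |y|\le L}|\hat F_w(y|x)-F_w(y|x)|\lesssim\rho_1+(nw^{d-1})^{-1/2}.$$
*On this event, $\tilde F=\sum_{w\ge\rho_3}\hat F_w$ is uniformly within $\Delta$ of $F$, for a known $\Delta$ with $2LM/n\le\Delta\lesssim\rho_1+\rho_3$.*

### 2.2 The Main Idea

We replace constant thresholds by threshold surfaces. For a fixed surface $q$, the function $F_w(q(x)|x)$ is the regression of $\psi_w(q(X)-Y)$ on $X$. It need not be smooth, but it is an average over paths and can be approximated by sampling paths. Fine scales may need many paths. By (3), however, the response at scale $w$ has variance only $O(w)$, and Lemma 2.1 charges for the product of variance and complexity.

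Under B2 there is a second saving. In a cube of side $r$, only a fraction of order $r$ of the paths come near a quantile surface, and the others need not be described there. Call $q$ *level* if it is constant, or if $\sup_x|F(q(x)|x)-\tau|\le3\Delta$ for some $\tau$.

**Lemma 2.3.** *Assume A1 and A2. Let $q$ be a surface and let $\eta\le w$ be scales. In each case below there is a finite set $\mathcal N$, determined by $q,w,\eta,n$ and the model class, which contains a function within $C_1\eta$ of $F_w(q(\cdot)|\cdot)$ outside a set of negligible $P_X$-measure. Here $C_1\ge1$ is a constant.*

*(a) Under B1, $\ w\log|\mathcal N|\lesssim K\eta^{-2}\max_{\eta\le\nu\le w}\nu^{2-s}$.*

*(b) Under B2, if $q$ is level, $w<1$ and $\max(w,\rho_1,\rho_3)\le\eta^{1/\beta}$, then $\ w\log|\mathcal N|\lesssim\eta^{-2}\max_{\eta\le\nu\le w}\nu^{2-\sigma}$.*

Once $F$ can be estimated along surfaces, $T$ rounds of bisection locate the quantile for all $x$ at once.

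### 2.3 Algorithm of the Prediction Interval

Under B2, put $h(\eta)=(n\eta^2)^{-1/(d-1)}$. Lemma 2.2 has accuracy $\lesssim\eta$ at scales $w\ge h(\eta)$, provided $\eta\ge\rho_1$.

> **Algorithm 1.** Estimating $H(x)=F(q(x)|x)$ from a fresh batch.
>
> 1. For every scale $\eta$ (under B2, only $\eta\ge\rho_1$) and every scale $w\ge\eta$, estimate $F_w(q(x)|x)$ as follows. Under B2 with $w\ge h(\eta)$, use $\hat F_w(q(x)|x)$. Otherwise apply (4) to $Z_i=\psi_w(q(X_i)-Y_i)$, with the set $\mathcal N$ of Lemma 2.3 and tolerance $C_1\eta$.
> 2. Sum these estimates over $w\ge\eta$ to get $\hat H_\eta$.
> 3. Set $\tilde H_1=\hat H_1$. For $\eta=\frac12,\frac14,\dots$, let $\tilde H_\eta(x)$ be the point nearest to $\hat H_\eta(x)$ within distance $2\Gamma\eta$ of $\tilde H_{2\eta}(x)$. Here $\Gamma$ is a sufficiently large fixed power of $\Lambda$.
> 4. Return the last $\tilde H_\eta$, clipped to $[0,1]$, as $\hat H$.

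> **Algorithm 2.** The endpoint $\hat q_\tau$, for $\tau=\alpha/2$ and $\tau=1-\alpha/2$.
>
> 1. Under B1, set $\underline q=-L$ and $\overline q=L$. Under B2, compute $\tilde F$ from batch 0 on the grid $\{-L+2Lj/n:0\le j\le n\}$. Let $\underline q(x)$ be the largest grid point with $\tilde F(\cdot|x)\le\tau-\Delta$, or $-L$ if there is none. Let $\overline q(x)$ be the smallest with $\tilde F(\cdot|x)\ge\tau+\Delta$, or $L$ if there is none.
> 2. For $t=1,\dots,T$, run Algorithm 1 on batch $t$ with $q=(\underline q+\overline q)/2$. Replace $\overline q(x)$ by $q(x)$ where $\hat H(x)\ge\tau$. Replace $\underline q(x)$ by $q(x)$ elsewhere.
> 3. Return $\hat q_\tau=\overline q$.

**Remark 2.1 (Relation to DNN).** Under B1, the smoothness of $S$ is used only through its Lipschitz constant, so a linear ramp may replace it. If the nets of $\mathcal G$ consist of ReLU networks, every candidate in Lemma 2.3 is then a ReLU network with input $(x,q(x))$. Rule (4) is an exhaustive search, and we make no claim about running time.

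## 3. Theoretical Analysis

We treat general classes first and Hölder balls second. Table 1 summarizes the Hölder case.

*Table 1: Exponents $\gamma$ of the rate $n^{-\gamma}$ under A1, A2 and B2.*

| Quantity | Exponent | $d=11,\ \beta=10$ |
|---|---|---|
| Conditional mean, $L^2$ (classical) | $\beta/(2\beta+d)$ | 0.323 |
| Tail error, using only that $F$ is Lipschitz | $1/(d+2)$ | 0.077 |
| Minimax tail error, $L^2$ | $\gamma_2$ | 0.262 |
| Minimax tail error, worst $x$ | $\gamma_\infty$ | 0.083 |

### 3.1 Coverage for a General Class of Paths

**Theorem 3.1.** *Assume A1, A2 and B1, and put $s_*=2+\max(s,2)$. For every design distribution, the PI of Algorithm 2 satisfies*
$$\mathbb E\,P_X(e>\delta)\lesssim\frac{K}{n\delta^{s_*}}\quad(0<\delta\le1),\qquad \big(\mathbb E\|e\|_{L^2(P_X)}^2\big)^{1/2}\lesssim(K/n)^{1/s_*}.$$
*Conversely, for every $s>0$ and $\gamma>1/s_*$, there are a dimension $d$ and a class satisfying B1 with exponent $s$ on which no PI has worst-case root mean square tail error $O(n^{-\gamma})$.*

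For an application, consider functions computed by at most $J$ gates, with $J$ fixed. Each gate belongs to the Hölder ball of order $\beta\ge1$ and radius $L$ on $\mathbb R^t$. Its arguments are coordinates of $x$ or outputs of earlier gates. These are composition models of the kind studied by Schmidt-Hieber (2020).

**Corollary 3.1.** *Assume A1 and A2, and let every path have this form, with gates and wiring that may depend on $\epsilon$. Then root mean square tail error $\lesssim n^{-\min\{\beta/(2\beta+t),\,1/4\}}$ is attainable, with constants depending also on $d,J,t,\beta$. This rate is minimax up to logarithms when $2\beta\le t\le d$.*

The conditional quantiles themselves need not be compositions in this corollary.

### 3.2 Minimax Coverage for Hölder Paths

Define
$$R_n(\delta)=\inf\,\sup\ \mathbb E\,P_X(e>\delta).$$
The infimum is over all PIs, including randomized ones, and the supremum is over all models satisfying A1, A2 and B2. Put
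$$\mu_n(\delta)=\min\left\{1,\ \max\left[\frac1{n\delta^{2+\sigma}},\ \Big(\frac{\rho_2}{\delta}\Big)^{\frac{4d-2\sigma}{d-1}}\right]\right\}.$$

**Theorem 3.2.** *Under A1, A2 and B2, there are constants $c,C_0>0$ such that:*

*(i) $R_n(\delta)\ge c$ for $\delta\le c\rho_1$.*

*(ii) $R_n(\delta)\approx\mu_n(\delta)$ for $\Lambda^{C_0}\rho_1\le\delta\le\Lambda^{-C_0}\rho_3$. The PI of Algorithm 2 satisfies $\mathbb E\,P_X(e>\delta)\lesssim\mu_n(\delta)$ for all $\delta\in[\Lambda^{C_0}\rho_1,1]$.*

*(iii) The same PI satisfies $\sup_xe(x)\le\Lambda^{C_0}\max(\rho_1,\rho_3)$ with overwhelming probability.*

For large $n$, the first range in (ii) is nonempty exactly when $\beta>d/(d-1)$. Integrating over $\delta$ gives the rates.

**Theorem 3.3.** *Under A1, A2 and B2, with $\gamma_p$ as in (2),*
$$\inf\,\sup\big(\mathbb E\|e\|_{L^p(P_X)}^p\big)^{1/p}\approx n^{-\gamma_p}\quad(1\le p<\infty),\qquad \inf\,\sup\ \mathbb E\sup_xe(x)\approx n^{-\gamma_\infty}.$$
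*Constants may depend on $p$. The PI of Algorithm 2 attains all these rates.*

**Remark 3.1 (When a PI costs more than a point prediction).** For $p=2$, the third term in (2) is never below the second. Comparing the first two shows that $\gamma_2=\beta/(2\beta+d)$ exactly when
$$2(d-1)\beta^2-d(d+1)\beta+d(d-1)\le0.$$
This means $\beta\le(3+\sqrt5)/2$ for $d=2$, and the threshold is asymptotic to $d/2$ for large $d$. Beyond it, a PI is polynomially harder than a point prediction. As $\beta\to\infty$, $\gamma_2$ tends to $(d+1)/(4d)$, while the exponent for the mean tends to $1/2$.

**Remark 3.2 (Endpoints and length).** No lower bound on the conditional density has been assumed. Suppose now that it is at least $1/4$ within distance $\alpha/2$ of both target quantiles. Then, for endpoints in $[-L,L]$, the larger endpoint error is comparable to $e(x)$. The models in our lower bounds have this property. So on this subclass, (2) is also the minimax exponent for estimating the two conditional quantiles, and the length of our PI approaches the oracle equal-tailed length at that rate.

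### 3.3 The Cost of Regressing a Single Indicator

**Theorem 3.4.** *Assume A1, A2 and B2, and fix $y_0\in(-1,1)$. From the pairs $(X_i,Y_i)$, the function $F(y_0|\cdot)$ can be estimated with root mean square error $\lesssim n^{-\gamma_2}$. Every estimator based only on the pairs $(X_i,\mathbf 1(Y_i\le y_0))$ has worst-case root mean square error $\gtrsim n^{-\gamma'}$, with constants depending on $y_0$, where*
$$\gamma'=\min\left\{\frac{\beta}{3\beta+d-1},\ \frac{d+1-\sigma}{4d+2-2\sigma}\right\}.$$
*If $\beta>1$, then $\gamma'<\gamma_2$.*

The lower bound applies to any learner fitted at one fixed threshold, whatever its architecture. It does not cover later steps that pool several thresholds.

## 4. Conclusion

With a bounded conditional density, structure in the paths $G(\cdot,\epsilon)$ gives accurate conditional coverage at most covariate values, even though the conditional distribution need not inherit that structure. For Hölder paths we have determined, up to logarithms, how large the exceptional set must be at each tolerance. At the worst covariate value the curse of dimensionality remains, since $\gamma_\infty\le1/(d+1)$ for every $\beta$. Sharp logarithmic factors, adaptation to an unknown class and efficient computation are left open.

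## Appendix A. Proof

**Proof of Lemma 2.1.** Let $\xi_i=Z_i-\mathbb E(Z_i|X_i)$. For $f\in\mathcal N$, write $\varsigma=\varsigma_{f^*,f}$, $\pi_f=P_X(\varsigma\ne0)$ and
$$W_f=\sum_i\{\varsigma(X_i)\xi_i-3\eta|\varsigma(X_i)|\}.$$
With overwhelming probability, no $X_i$ lies in the exceptional set of $f^*$. Then $\mathcal T(f^*,f)\le W_f$. Since $\varsigma_{f,f^*}=-\varsigma$ and $\varsigma\cdot(f-f^*)\ge8\eta|\varsigma|$, we also have $\mathcal T(f,f^*)\ge-W_f$.

Take $\lambda=\eta/v$, so that $|\lambda\xi_i|\le1$ and $2\lambda\eta\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, conditionally on $X$,
$$\mathbb E\,e^{\lambda(\varsigma\xi-3\eta|\varsigma|)}\le\mathbb E\,e^{-2\lambda\eta|\varsigma|}\le e^{-\lambda\eta\pi_f}.$$
Put $t=\log|\mathcal N|+\Lambda^2$. By Markov's inequality and a union bound, $W_f\le t/\lambda-m\eta\pi_f$ for all $f$, except with probability $e^{-\Lambda^2}$. On both events,
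$$m\eta\pi_{\hat f}-t/\lambda\le\mathcal T(\hat f,f^*)\le\max_f\mathcal T(f^*,f)\le t/\lambda.$$
Rearranging proves the lemma. ∎

**Proof of Lemma 2.2.** Fix $w$ and $y$, and let $k=\lceil\log_2n\rceil$. Partition $[0,1]^d$ into cubes of side $b$, the largest reciprocal of an integer not exceeding $\min(cw/k,\rho_1^{1/\beta})$. Fix a cube $Q$ with centre $x_Q$.

*Approximation.* Let $P_g$ be the Taylor polynomial of $g$ of degree $\ell$ at $x_Q$. On $Q$ we have $|g-P_g|\le Cb^\beta\le w$. Replacing $g$ by $P_g$ changes $\psi_w(y-g(x))$ by at most $Cb^\beta/w$. For $w<1$ it changes nothing unless $|y-g(x)|\le3w$. By A2, the expectation changes by at most $Cb^\beta$.

Next, $|P_g(x)-g(x_Q)|\le Cb$ on $Q$. Expand $\psi_w(y-P_g(x))$ around $y-g(x_Q)$ to order $k-1$. For small $c$, the remainder is at most $C^{k+1}k!\,(Cb/w)^k\le C2^{-k}$. Taking expectations shows that $F_w(y|\cdot)$ is within $C\rho_1$ on $Q$ of a polynomial of degree at most $k'=k(\ell+1)$, bounded by $C$. Such polynomials have a sup-norm $1/n$-net $\mathcal N$ with $\log|\mathcal N|\lesssim1$. Extend its members by zero outside $Q$.

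*Estimation.* Put $\eta=\Lambda^{C'}\{\rho_1+(w/nb^d)^{1/2}\}$, with $C'$ large. If $\eta>w$, the estimate zero has error at most $4M\eta$ by (3). Otherwise apply Lemma 2.1 to $Z=\psi_w(y-Y)\mathbf 1(X\in Q)$ with $v=4Mw$. It gives
$$P_X(|\hat f-f^*|>8\eta)\le C\Lambda^{C-2C'}b^d,$$
where $C$ does not depend on $C'$.

By Markov's inequality for derivatives of polynomials, $|\hat f-f^*|$ is at least half its maximum on a subcube of side $b/(4dk'^2)$. This subcube has $P_X$-measure at least $cb^d\Lambda^{-2d}$. For large $C'$, it follows that $\sup_Q|\hat f-f^*|\le16\eta$.

Finally, $w/(nb^d)\lesssim\rho_1^2+1/(nw^{d-1})$, so $\eta$ has the claimed size. Take a union bound over scales, cubes and a grid of $y$ with mesh $1/n$. The bound extends to all $|y|\le L$, because $F_w(\cdot|x)$ is Lipschitz with constant $M\|\psi_w'\|_1\le2M$. The claim on $\tilde F$ follows from (3) and $(n\rho_3^{d-1})^{-1/2}=\rho_3$. ∎

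**Proof of Lemma 2.3.** For each scale $\nu\in[\eta,w]$, choose an approximation $g_\nu$ with $\|g-g_\nu\|_\infty\le\nu$.

- Under B1, take the first suitable element of a fixed net.
- Under B2, take piecewise Taylor polynomials on dyadic cubes of side $r_\nu$, the largest power of two not exceeding $c\nu^{1/\beta}$. Round the coefficients to multiples of $c/n$. These partitions are nested.

Define
$$D_{g,w}=\psi_w(q-g_w),\qquad D_{g,\nu}=\psi_w(q-g_\nu)-\psi_w(q-g_{2\nu})\quad(\eta\le\nu<w).$$
Then $|D_{g,\nu}|\le C\nu/w$. For $w<1$, $D_{g,\nu}(x)=0$ unless $|g(x)-q(x)|\le3w$. The same two facts hold for $\psi_w(q-g)-\psi_w(q-g_\eta)$, with $\nu=\eta$. By A2, for every $x$,
$$\mathbb E\,D_{g,\nu}(x)^2\le\frac{C\nu^2}{w},\qquad \Big|F_w(q(x)|x)-\sum_\nu\mathbb E\,D_{g,\nu}(x)\Big|\le C\eta.$$

Draw $N_\nu=\lceil C\Lambda^4\nu^2/(w\eta^2)\rceil$ independent paths, and let $\bar D_\nu$ be the average of their functions $D_{g,\nu}$. As $\nu\ge\eta$, Bernstein's inequality gives, for every $x$,
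$$\mathbb P\big(|\bar D_\nu(x)-\mathbb E\,D_{g,\nu}(x)|>\eta/\Lambda\big)\le2e^{-\Lambda^2}.$$
By Fubini's theorem and Markov's inequality, with probability at least $2/3$ this deviation occurs only on a set of $P_X$-measure at most $6e^{-\Lambda^2}$. There are $O(\Lambda)$ scales, so for such draws $f^*=\sum_\nu\bar D_\nu$ has the required accuracy. It remains to count its possible values. We use $wN_\nu\lesssim\nu^2/\eta^2$.

(a) Each $D_{g,\nu}$ is one of at most $\exp(2K\nu^{-s})$ functions. Hence $\log|\mathcal N|\le\sum_\nu2KN_\nu\nu^{-s}$, which proves the bound.

(b) Let $Q$ be a cube of side $r=r_\nu$ with centre $x_Q$. Paths are Lipschitz, so $D_{g,\nu}$ vanishes on $Q$ unless
$$\inf_Qq-3w-Cr\le g(x_Q)\le\sup_Qq+3w+Cr. \tag{5}$$
The Lipschitz property and A2 also give $|F(y|x)-F(y|x_Q)|\le Cr$ on $Q$. Since $q$ is level,
$$F(\sup_Qq\,|\,x_Q)-F(\inf_Qq\,|\,x_Q)\le6\Delta+Cr.$$
So (5) has probability at most $C(\Delta+w+r)\lesssim r$, by the hypothesis of (b).

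The expected number of pairs (sampled path, cube) satisfying (5) is therefore $\lesssim N_\nu r^{1-d}\lesssim N_\nu\nu^{-\sigma}$. With probability at least $2/3$, the actual number is at most three times this bound. Thus some draw is both accurate and has few such pairs.

Each pair contributes a function $N_\nu^{-1}\mathbf 1_QD_{g,\nu}$. It is determined by $Q$ and at most two rounded polynomials, so it belongs to a known list of $n^C$ functions. Let $\mathcal N$ consist of all sums with at most the permitted number of terms at each $\nu$. Then $\log|\mathcal N|\lesssim\sum_\nu N_\nu\nu^{-\sigma}$, as required. ∎

The upper bounds all follow from the next result.

**Proposition A.1.** *Assume A1 and A2, and fix a surface $q$. With overwhelming probability, the output of Algorithm 1 satisfies the following.*

*(a) Under B1, $P_X(|\hat H-H|>\delta)\lesssim K/(n\delta^{s_*})$ for $0<\delta\le1$.*

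*(b) Under B2, suppose $q$ is level and the event of Lemma 2.2 holds. Then $P_X(|\hat H-H|>\delta)\lesssim\mu_n(\delta)$ for $6\Gamma\rho_1\le\delta\le1$, and $\sup|\hat H-H|\le6\Gamma\max(\rho_1,\rho_3)$.*

**Proof.** Apply Lemma 2.1 with $v=4MC_1^2w$ to each selection, and sum over $w$ using (3). We obtain $|\hat H_\eta-H|\le\Gamma\eta$ outside a set $E_\eta$, whose size we now bound.

Under B1, Lemma 2.3(a) gives
$$P_X(E_\eta)\lesssim\frac{K\max_{\eta\le\nu\le1}\nu^{2-s}}{n\eta^4}=\frac K{n\eta^{s_*}}.$$

Under B2, scales $w\ge h(\eta)$ have uniform error $\lesssim\eta$ by Lemma 2.2. If $\eta\ge\rho_3$, then $h(\eta)\le\eta$, so no other scales occur and $E_\eta$ is empty. If $\rho_1\le\eta<\rho_3$, then $\rho_3<h(\eta)\le\eta^{1/\beta}$, the last step because $n\eta^{2+\sigma}\ge1$. Lemma 2.3(b) then applies to every scale $w\in[\eta,h(\eta))$, and
$$P_X(E_\eta)\lesssim\frac{\max\{\eta^{2-\sigma},h(\eta)^{2-\sigma}\}}{n\eta^4}=\max\left[\frac1{n\eta^{2+\sigma}},\Big(\frac{\rho_2}\eta\Big)^{\frac{4d-2\sigma}{d-1}}\right]. \tag{6}$$

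Now take $x$ outside $\bigcup_{\eta'\ge\eta}E_{\eta'}$. Projection onto an interval containing $H(x)$ cannot increase the distance to $H(x)$. By induction, $|\tilde H_{\eta'}(x)-H(x)|\le\Gamma\eta'$ for all $\eta'\ge\eta$. Later steps move the estimate by at most $2\Gamma\eta$ in total. Hence $|\hat H(x)-H(x)|\le3\Gamma\eta$.

The bounds on $P_X(E_\eta)$ are maxima of negative powers of $\eta$. Taking the largest scale with $3\Gamma\eta\le\delta$ therefore proves both tail bounds. In (a), if there is no such scale, the bound exceeds one. Taking the smallest scale $\eta\ge\max(\rho_1,\rho_3)$ proves the uniform bound. ∎

For the lower bounds, fix $y_0\in(-1,1)$ and put $\tau=(1+y_0)/2$ and $\kappa=(1-|y_0|)/4$. Constants may now depend on $y_0$. The design is uniform.

**Lemma A.1.** *There are $c,c_1>0$ with the following property. Let $\delta>0$, $\mu\in(0,1]$ and $1/n\le w\le h\le r:=w^{1/\beta}\le c_1$ satisfy*
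$$\frac\delta w\Big\{\sqrt{\mu(r/h)^{d-1}\Lambda}+\Lambda\Big\}\le c_1. \tag{7}$$
*Then, with suprema over models satisfying A1, A2 and B2:*

*(a) If $n\delta^2h^{d-1}\le c_1$, every estimator $\hat q$ has $\ \sup\mathbb E\,P_X(|F(\hat q(\cdot)|\cdot)-\tau|>\delta)\ge c\mu$.*

*(b) If $n\delta^2wh^{d-1}\le c_1$, every estimator $\hat H$ based on the pairs $(X_i,\mathbf 1(Y_i\le y_0))$ has $\ \sup\mathbb E\,P_X(|\hat H-F(y_0|\cdot)|>\delta)\ge c\mu$.*

**Proof.** We perturb a family of planes smoothly over distance $r$. The perturbations nearly cancel, except on much smaller bumps along the quantile surface.

*Step 1: A bump made of plane waves.* Fix three smooth functions:

- a cutoff $\chi$ with values in $[0,1]$, supported in $[-1,1]^d$ and equal to one on $[-\frac12,\frac12]^d$;
- an even probability density $\varpi$ on $\mathbb R^d$, supported in $\{v:|v_1|\ge\frac12,\ \|v\|_1\le1\}$;
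- a function $\phi_0$ supported in $[-1,1]$ and equal to $u^{d+1}/(d+1)!$ on $[-\frac12,\frac12]$.

Put $\phi=\phi_0^{(d+1)}$ and
$$A(z,t)=\int\phi(t-v\cdot z)\,\varpi(v)\,dv.$$
Then $A=1$ when $|t|\le\frac14$ and $\|z\|_\infty\le\frac14$, and $A=0$ when $|t|>1+\|z\|_\infty$. Integrating by parts $d+1$ times in the direction $z$ gives $|A|+|\partial_tA|\le C(1+\|z\|)^{-d-1}$. Thus $\partial_tA\in L^2(\mathbb R^{d+1})$ and $A(\cdot,0)\in L^2(\mathbb R^d)$.

*Step 2: The models.* Let $D=\kappa\operatorname{diag}(1/w,1/h,\dots,1/h)$. Call $a\in\mathbb Z^d$ a *site* if its *core* $\{x:\|Dx-a\|_\infty\le\frac14\}$ lies in $[0,1]^d$. The cores are disjoint, and for small $c_1$ their total volume is at least $c$. Put $x_a=D^{-1}a$. For signs $\theta_a\in\{-1,0,1\}$, define
$$B_v(x,u)=2\delta\sum_a\theta_a\,\chi\Big(\frac{\kappa(x-x_a)}r\Big)\,\phi\Big(\frac{u-y_0}w+v\cdot a\Big).$$
For $v\in\operatorname{supp}\varpi$ and $\|x\|_\infty\le1$, we have $|wv\cdot Dx|\le\kappa$. We may assume $w\le\kappa$. Hence $B_v$ vanishes unless $|u-y_0|\le2\kappa$.

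Let $b_v(\tilde x,\tilde u)=B_v(r\tilde x,w\tilde u)/w$. Call $\theta$ *admissible* if, for every such $v$, all derivatives of $b_v$ of orders $0$ to $\ell+1$ are bounded by a small constant $c_0\le1/16$ on $[0,1/r]^d\times\mathbb R$.

Let $\Phi$ be the uniform CDF on $[-1,1]$. For admissible $\theta$, the map $u\mapsto\Phi(u)+B_v(x,u)$ is a CDF with density in $[\frac14,\frac34]$ on $[-1,1]$. Take $\epsilon=(U,V)$, with $U$ uniform on $[0,1]$ and $V\sim\varpi$ independent. Define the path by
$$g(x)=u(x)+wV\cdot Dx,\qquad \Phi(u(x))+B_V(x,u(x))=U,\quad u(x)\in[-1,1].$$

In rescaled variables, $\tilde u/2+b_V(\tilde x,\tilde u)$ is constant. If the derivatives of $b_V$ are bounded by $\iota\le c_0$, implicit differentiation gives
$$|\partial^iu|\le C\iota\,wr^{-|i|},\qquad 1\le|i|\le\ell+1. \tag{8}$$
Also, $u$ has oscillation at most $4\iota w$. For $|i|=\ell$, it follows that
$$|\partial^iu(x)-\partial^iu(x')|\le C\iota wr^{-\ell}\min(1,\|x-x'\|/r)\le C\iota wr^{-\beta}\|x-x'\|^{\beta-\ell}. \tag{9}$$
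Since $w=r^\beta$, the model satisfies A1, A2 and B2 when $c_0$ is small. Averaging over $V$, its conditional CDF is
$$F^\theta(y|x)=F^0(y|x)+2\delta\sum_a\theta_a\,\chi\Big(\frac{\kappa(x-x_a)}r\Big)A\Big(Dx-a,\frac{y-y_0}w\Big).$$
We have $|F^\theta-F^0|\le c_0w$. For $|y|\le1-\kappa$, the density of $F^\theta$ is at least $\frac14$, and $F^0(y|x)=(1+y)/2$ because $\varpi$ is even.

*Step 3: Random signs are admissible.* Let the $\theta_a$ be independent, equal to each of $\pm1$ with probability $\mu/2$ and to $0$ otherwise. Fix $(x,u,v)$. Each derivative of $b_v$ is a sum of independent centred terms bounded by $C\delta/w$.

At most $5(3r/h)^{d-1}$ sites contribute. Indeed, the cutoff leaves at most $3r/h$ values for each of $a_2,\dots,a_d$. The support of $\phi$ then leaves at most five values of $a_1$, as $|v_1|\ge\frac12$.

These sums are Lipschitz in $(x,u,v)$ with constant $n^C$. Apply Bernstein's inequality on a grid of polynomial size. With probability at least $\frac12$, all the sums are uniformly bounded by $C$ times the left side of (7), and hence by $c_0/2$.

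Let $\theta^{a,\pm}$ be $\theta$ with $\theta_a$ replaced by $\pm1$. This replacement changes each sum by at most $C\delta/w\le c_0/2$. So, for every $a$, both $\theta^{a,+}$ and $\theta^{a,-}$ are admissible with probability at least $\frac12$.

*Step 4: Two neighbouring models.* Suppose both are admissible, with CDFs $F^\pm$. Their densities differ only where $|y-y_0|\le2\kappa$, and both are at least $\frac14$ there. The chi-squared divergence for one observation is therefore at most
$$C(\delta/w)^2\,w\,(\det D)^{-1}\|\partial_tA\|_2^2\le C\delta^2h^{d-1}.$$
Under (a), Pinsker's inequality bounds the total variation between the two sample laws by $\frac12$.

Let $x$ lie in the core of $a$, where the cutoff equals one. Suppose $|F^+(y|x)-\tau|\le\delta$. Since $\delta\le c_0w$, we get $|F^0(y|x)-\tau|\le2c_0w$, so $|y-y_0|\le w/4$. Then $F^+(y|x)-F^-(y|x)=4\delta$. Thus no $y$ has error at most $\delta$ under both models. The two probabilities that $\hat q(x)$ has error above $\delta$ must sum to at least $\frac12$.

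*Step 5: Averaging.* The worst-case risk is at least the prior mean of the risk times the indicator of admissibility. Fix $a$ and condition on the other signs. By Steps 3 and 4, the core of $a$ contributes at least $\frac\mu2\cdot\frac12\cdot\frac12$ times its volume. Summing over $a$ proves (a).

For (b), the responses are Bernoulli with means $F^\pm(y_0|x)$, which are bounded away from $0$ and $1$. The chi-squared divergence is now at most
$$C\delta^2(\det D)^{-1}\|A(\cdot,0)\|_2^2\le C\delta^2wh^{d-1}.$$
The means differ by $4\delta$ on the core, so Step 5 applies unchanged. ∎

**Proof of Theorem 3.2.** *Upper bounds.* Work on the event of Lemma 2.2. The initial surfaces of Algorithm 2 satisfy $F(\underline q(x)|x)\le\tau\le F(\overline q(x)|x)$. Comparing with the adjacent grid points shows that both values are within $2\Delta+2LM/n\le3\Delta$ of $\tau$. Every later surface lies between the initial two, so it is level. It is also independent of the batch on which it is used. Proposition A.1 therefore applies in each round.

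Let $\mathcal E(x)$ be the largest of the $T$ regression errors at $x$. The updates preserve
$$F(\underline q(x)|x)\le\tau+\mathcal E(x),\qquad F(\overline q(x)|x)\ge\tau-\mathcal E(x).$$
At the end, $|\overline q-\underline q|\le2L/n$. By A2,
$$|F(\hat q_\tau(x)|x)-\tau|\le\mathcal E(x)+2LM/n. \tag{10}$$
A union bound over the rounds and the two endpoints gives (iii) and the upper bound in (ii).

*Lower bound in (ii).* Take $y_0=\alpha-1$, so that $\tau=\alpha/2$. Put $h=(c_1/n\delta^2)^{1/(d-1)}$. In the stated range of $\delta$, we have $2\delta\Lambda/c_1\le h\le\delta^{1/\beta}$ and $h\to0$. So Lemma A.1(a) applies with either $w=2\delta\Lambda/c_1$ or $w=h$, and with
$$\mu=\min\Big\{1,\frac{c_1^2w^2h^{d-1}}{4\delta^2r^{d-1}\Lambda}\Big\}\approx\min\Big\{1,\frac{w^{2-\sigma}}{n\delta^4}\Big\}.$$
By the identity in (6), the better choice gives $R_n(\delta)\gtrsim\mu_n(\delta)$.

*Part (i).* Use Step 2 of Lemma A.1 with $V=0$, $w=\kappa$, $r=(C'\delta)^{1/\beta}$ and
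$$B(x,u)=2\delta\,\phi\big((u-y_0)/\kappa\big)\sum_a\theta_a\,\chi\big((x-x_a)/r\big),\qquad\theta_a=\pm1,$$
where the $x_a$ now form a grid of spacing $2r$. The bumps do not overlap, so (8) and (9) hold with $\iota=C\delta$. For large $C'$, every sign vector gives a valid model.

Changing one sign gives a chi-squared divergence at most $C\delta^2r^d$. This is at most $1/(2n)$ for $\delta=c\rho_1$. Steps 4 and 5, with $\mu=1$ and cores $\{\|x-x_a\|_\infty\le r/2\}$, yield $R_n(c\rho_1)\ge c$. Finally, $R_n$ is nonincreasing. ∎

**Proof of Theorem 3.3.** Let $p<\infty$. We have $\mathbb E\|e\|_p^p=\int_0^1p\delta^{p-1}\,\mathbb E\,P_X(e>\delta)\,d\delta$. By Theorem 3.2, for our PI this is
$$\lesssim\rho_1^p+\sup_{\delta\le\Lambda^{C_0}\rho_3}\delta^p\mu_n(\delta).$$
Each of the two terms in $\mu_n$ has the form $(a/\delta)^b$ with $b>0$ and $a\le\max(\rho_1,\rho_2)$. Both equal $\rho_3^{d-1-\sigma}$ at $\delta=\rho_3$. If $p\le b$, then $\delta^p\min\{1,(a/\delta)^b\}\le a^p$. If $p>b$, this quantity increases with $\delta$ and is $\lesssim\rho_3^{p+d-1-\sigma}$. Hence
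$$\mathbb E\|e\|_p^p\lesssim\max\{\rho_1^p,\ \rho_2^p,\ \rho_3^{p+d-1-\sigma}\}=n^{-p\gamma_p}.$$

Conversely, every PI has worst-case $\mathbb E\|e\|_p^p\ge\delta^pR_n(\delta)$. We match the three terms in turn.

- For the first, take $\delta=c\rho_1$.
- The second matters only if $\rho_2>\rho_1$, which forces $\beta>1$. Then $\sigma<d-1$, so $\rho_2$ is polynomially smaller than $\rho_3$. Take $\delta=\rho_2$, where $\mu_n=1$.
- The third exceeds the first only if $\rho_3$ is polynomially larger than $\rho_1$. Take $\delta=\Lambda^{-C_0}\rho_3$.

For $p=\infty$, Theorem 3.2 gives the upper bound and the lower bound $c\rho_1$. To obtain $c\rho_3$, use the construction of Lemma A.1 with one nonzero sign, $\delta=c\rho_3$ and $w=h=C\delta$. Both signs are admissible for large $C$, and $n\delta^2h^{d-1}\le c_1$ for small $c$. Step 4 finishes the proof. ∎

This last bump has height and width of the same order. It therefore also verifies the claim in Section 1 that the CDF and the quantiles obey no uniform Hölder bound of order above one.

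**Proof of Theorem 3.1.** Under B1, the initial surfaces satisfy $F(-L|x)=0$ and $F(L|x)=1$, so (10) holds again. Proposition A.1(a) gives the tail bound. Integrating it against $2\delta\,d\delta$ gives the $L^2$ bound, since $s_*>2$.

For the converse, take a Hölder ball with $\beta=d/s\ge1$. It satisfies B1 with exponent $s$ (Kolmogorov and Tikhomirov, 1959). Here $\sigma<s$, so $\gamma_2\to\min\{1/(2+s),1/4\}=1/s_*$ as $d\to\infty$. Apply Theorem 3.3 with $d$ so large that $\gamma_2<\gamma$. ∎

**Proof of Corollary 3.1.** There are finitely many wirings. The gates are Lipschitz, and their arguments lie in $[-L,L]$. Covering each gate at radius $c\nu$ on $[-L,L]^t$ thus verifies B1 with $s=t/\beta$, and Theorem 3.1 applies. For the lower bound, use the construction for Theorem 3.2(i) in the first $t$ coordinates. Its paths are defined on all of $\mathbb R^t$ with the same bounds, so each is a single gate. ∎

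**Proof of Theorem 3.4.** Constant surfaces are level. The upper bound follows from Proposition A.1(b) and the integration in the proof of Theorem 3.3.

For the lower bound, apply Lemma A.1(b) with $\mu=1$ and each of two choices:

- $\delta=n^{-1/(3+\sigma)}/\Lambda$, $\ w=2\delta\Lambda/c_1$ and $h=r$;
- $w=h=n^{-1/(2d+1-\sigma)}$ and $\delta=c_1w^{(d+1-\sigma)/2}/(2\Lambda)$.

In both cases (7) holds and $n\delta^2wh^{d-1}=O(\Lambda^{-2})$. The root mean square error is therefore at least $c\delta$, which gives the two terms of $\gamma'$. For $\beta>1$, they are strictly smaller than the first and second terms of (2), respectively. By Remark 3.1, $\gamma'<\gamma_2$. ∎
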